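# Quantile-based Random Sparse Kaczmarz for Underdetermined, Corrupted and Noisy Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantile-based randomized sparse Kaczmarz method (Quantile-RaSK) is designed to find sparse solutions of corrupted linear systems. Its existing exact recovery theory, however, needs more equations than unknowns, and the corruption level it allows vanishes with the smallest nonzero entry of the solution. We remove both restrictions by proving that, with high probability, the whole trajectory of the method is sparse. For Gaussian measurements, the unmodified method converges linearly to an $s$-sparse vector when 10% of the equations are adversarially corrupted. It needs $O(s\log(en/s))$ equations, up to a factor logarithmic in the dynamic range of the vector. A restarted version needs no such factor, and halves the mean squared error every $O(\min\{m,n\})$ steps until the noise level is reached. We also determine the exact Gaussian threshold for expected one-step descent. For overdetermined systems, we prove that the exact-step method converges to the true solution however large the corruptions are.

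**Keywords.** Sparse Kaczmarz method, Quantile, Adversarial corruption, Compressed sensing, Bregman distance

## 1 Introduction

In compressed sensing and imaging, sparsity is used to compensate for a shortage of measurements. The available measurements may also be unreliable: all carry some noise, and a few may be entirely wrong. We model such data by
$$b=A\hat x+b^c+r,\qquad \|\hat x\|_0=s,\qquad \|b^c\|_0\le\beta m. \tag{1.1}$$
Here $A\in\mathbb R^{m\times n}$ has unit rows $a_i$, and $r$ is noise. The corruption $b^c$ has arbitrary size and may depend on $A$ and $\hat x$.

The randomized Kaczmarz method projects onto one random equation at a time and converges linearly on consistent systems [16]. The sparse Kaczmarz method [11] adds a soft shrinkage with parameter $\lambda$, and its randomized version also converges linearly [13]. A hard thresholding variant is analyzed for underdetermined systems in [8]. These methods have no protection against large corruptions.

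Haddock, Needell, Rebrova and Swartworth [5] obtained such protection by using only equations whose residual lies below the $q$-quantile. Steinerberger [15] gave a deterministic convergence condition, corresponding to $\beta\approx0.005$ for tall Gaussian matrices. Later work treats noise [2, 7, 14] and subsampled quantiles [4]. The level $\beta\approx0.069$ is reached in [1] for streaming data with randomly located corruptions. These results concern overdetermined or streaming systems and do not use sparsity.

The closest work is that of Zhang, Wang and Zhang [19], who combined the two ideas in Quantile-RaSK. Their Theorem 3.1 assumes
$$\frac{2q}{q-\beta}\cdot\frac{\gamma}{\alpha_0}\le\frac{\tilde\sigma_{q-\beta,\min}^2}{\sigma_{\max}^2},\qquad \gamma=\frac{2\sqrt\beta}{\sqrt{1-q-\beta}}+\frac{\beta}{1-q-\beta},\qquad \alpha_0=\frac{|\hat x|_{\min}}{|\hat x|_{\min}+2\lambda}. \tag{1.2}$$
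Here $|\hat x|_{\min}$ is the smallest nonzero magnitude in $\hat x$, $\sigma_{\max}=\|A\|$, and $\tilde\sigma_{q-\beta,\min}$ is the least singular value among submatrices with $(q-\beta)m$ rows. This condition fails for underdetermined Gaussian systems (Remark 3.2), and it forces $\beta=O(\alpha_0^2)$ even for tall ones. Their bound for exact steps also contains an error term proportional to $\|b^c\|$. The recent momentum variant [20] is likewise shown to converge only up to a horizon depending on the size of the contamination.

We improve this theory in four ways.

1. **Fewer equations than unknowns.** We prove linear convergence under a condition on the action of $A$ on sparse vectors only (Theorems 3.1 and 3.3). For Gaussian rows and $\lambda\ge\|\hat x\|/\sqrt s$, it holds with $m\asymp s_0\log(en/s_0)$ rows (Theorem 4.1). The effective sparsity $s_0$ is $O(s)$ for typical signals.
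2. **A signal-independent corruption level.** The admissible Gaussian parameters are given by an explicit inequality $\mu(q,\beta)>0$, which holds at $(0.89,0.1)$. If $\mu(q,\beta)<0$, the expected Bregman distance can increase (Proposition 4.1).
3. **A signal-independent rate.** With over-relaxation and restarts, $m\asymp s\log(en/s)$ rows suffice for every $s$-sparse vector. The mean squared error is then halved every $O(s\log(en/s))$ steps (Theorem 4.2), against at least order $n/\alpha_0$ steps in the bound of [19].
4. **No horizon for exact steps.** For overdetermined noiseless systems, the exact-step method converges to $\hat x$ almost surely (Theorem 3.2).

To our knowledge, these are the first exact recovery guarantees for a quantile Kaczmarz method in the compressed sensing regime. Other kinds of algorithms are known to work there, including hard thresholding methods [18] and $\ell_1$ regression, which tolerates the larger fraction $0.239$ [10]. Our contribution concerns the Kaczmarz iteration.

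Section 2 collects the tools, Section 3 treats general matrices, and Section 4 treats Gaussian matrices. Section 5 lists what remains open. The longer proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Bregman distance

Let $\lambda>0$ and $f(x)=\lambda\|x\|_1+\frac12\|x\|^2$. Its conjugate is $f^*(z)=\frac12\|S_\lambda(z)\|^2$, where $S_\lambda(z)_j=\operatorname{sign}(z_j)\max\{|z_j|-\lambda,0\}$, and $\nabla f^*=S_\lambda$.

For $z\in\mathbb R^n$, put $x=S_\lambda(z)$ and $h=x-\hat x$. The Bregman distance from $x$ to $\hat x$ with subgradient $z$ is
$$D(z)=f^*(z)-\langle z,\hat x\rangle+f(\hat x)=\tfrac12\|h\|^2+\sum_j\big(\lambda|\hat x_j|-(z_j-x_j)\hat x_j\big).$$
The $j$-th summand lies in $[0,2\lambda|\hat x_j|]$. It vanishes outside $W=\{j\in\operatorname{supp}\hat x:x_j\hat x_j\le0\}$, and $|h_j|\ge|\hat x_j|$ on $W$. Therefore
$$\tfrac12\|h\|^2\le D(z)\le\tfrac12\|h\|^2+2\lambda\|\hat x_W\|_1,\qquad \|\hat x_W\|\le\|h\|. \tag{2.1}$$

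**Lemma 2.1.** Let $z'=z-ta$ and $J=\operatorname{supp}S_\lambda(z)\cup\operatorname{supp}S_\lambda(z')$. Then
$$0\le D(z')-D(z)+t\langle a,h\rangle\le\tfrac12t^2\|a_J\|^2.$$

*Proof.* The middle expression equals $f^*(z')-f^*(z)-\langle\nabla f^*(z),z'-z\rangle$. The function $f^*$ is a sum of convex functions of single coordinates, each with a 1-Lipschitz derivative. Coordinates outside $J$ contribute zero. ∎

### 2.2 Effective sparsity and error bounds

**Definition 2.1.** Let $\hat x\ne0$ and $\varepsilon\ge0$. For $j\in\operatorname{supp}\hat x$, put $w_j=\max\{|\hat x_j|,\varepsilon/\sqrt s\}$. For $\ell\in\mathbb Z$, let $n_\ell$ count the $w_j$ in the band $[2^\ell,2^{\ell+1})$. Define
$$s_\varepsilon=\Big(\sum_\ell\sqrt{n_\ell}\Big)^2,\qquad \alpha_\varepsilon=\frac{w_{\min}}{w_{\min}+2\lambda}.$$

Let $\bar w=\|w\|/\sqrt s$. Since $\sqrt{n_\ell}\le2^{-\ell}\|w\|$, the bands with $2^\ell\ge\bar w$ contribute at most $2\sqrt s$ to the sum. At most $2+\log_2(\bar w/w_{\min})$ other bands are occupied. Cauchy–Schwarz and $\|w\|\le\|\hat x\|+\varepsilon$ then give, with an absolute constant $C$,
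$$s\le s_\varepsilon\le Cs\log\Big(2+\frac{\|\hat x\|}{\max\{\varepsilon,\sqrt s\,|\hat x|_{\min}\}}\Big). \tag{2.2}$$

The logarithm is often absent. Suppose the nonzero entries are standard normal, and let $p_\ell$ be the probability that a magnitude falls in band $\ell$. Minkowski's inequality gives $\mathbb Es_0\le s(\sum_\ell\sqrt{p_\ell})^2=O(s)$.

The next lemma contains two error bounds. The first is of the type used in [13]. The second is related to the nonlinear bounds of [12], and we write it in the Łojasiewicz form used to estimate lengths of descent paths [3].

**Lemma 2.2.** There is an increasing concave function $\Psi$ on $[0,\infty)$, differentiable on $(0,\infty)$, with $\Psi(0)=0$ and
$$\Psi(f(\hat x))\le\|\hat x\|+9\lambda\sqrt{s_\varepsilon},$$
such that the following holds. Whenever $\|h\|>\varepsilon$, the value $D=D(z)$ satisfies
$$\alpha_\varepsilon D\le\|h\|^2,\qquad \|h\|\le\Psi'(D)\|h\|^2\le2\Psi(D),\qquad \|h\|\le\Psi(D).$$

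*Proof.* By (2.1), $\|\hat x_W\|_1$ is at most $\|h\|^2/|\hat x|_{\min}$ and at most $\sqrt s\|h\|$. Since $\|h\|>\varepsilon$, it is at most $\|h\|^2/w_{\min}$. This gives $\alpha_\varepsilon D\le\|h\|^2$.

Next, $\|w_W\|^2\le\|h\|^2+\varepsilon^2\le2\|h\|^2$. So the indices of $W$ in band $\ell$ contribute at most $\min\{2^{1-\ell}\|h\|^2,2^{\ell+1}n_\ell\}$ to $\|w_W\|_1$. Hence $D\le F(\|h\|)$, where
$$F(u)=\tfrac12u^2+4\lambda\sum_\ell2^{-\ell}\min\{u,2^\ell\sqrt{n_\ell}\}^2 .$$
The function $F$ is continuous and strictly increasing, and $F^{-1}(y)\le\sqrt{2y}$. Define
$$\Psi(y)=\int_0^y\frac{dt}{F^{-1}(t)}=\int_0^{F^{-1}(y)}\frac{F'(u)}u\,du.$$
The first integral shows that $\Psi$ is concave, that $\Psi(y)\ge\sqrt{2y}$, and that $\Psi'(D)\ge1/\|h\|$. The second shows that $\Psi(y)\le\sqrt{2y}+8\lambda\sqrt{s_\varepsilon}$.

It remains to use $\sqrt{2f(\hat x)}\le\|\hat x\|+\lambda\sqrt s$, $\|h\|^2\le2D$ and $D\Psi'(D)\le\Psi(D)$. ∎

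### 2.3 Two restricted constants

We assume throughout that $0<\beta<q<1-\beta$ and, as in [19], that $qm$ and $\beta m$ are integers. Fix an integer $K$ with $s\le K\le n$, a relaxation parameter $\omega>0$, and a noise tolerance $\theta\ge0$. With $J$ ranging over sets of columns, let
$$\sigma=\max_{|J|\le2K}\|A_J\|,\qquad \rho=\max_i\max_{|J|\le2K}\|(a_i)_J\|\le\min\{1,\sigma\}.$$

**Definition 2.2.** A triple $(h,\xi,B)$ is *admissible* if

- $h\in\mathbb R^n$ is nonzero and $2K$-sparse;
- $\xi\in\mathbb R^m$ satisfies $|\xi_i-\langle a_i,h\rangle|\le\theta\|h\|$ for all but at most $\beta m$ indices;
- $B$ indexes $qm$ entries of $\xi$ of smallest magnitude.

With the infimum taken over admissible triples, the two key constants are
$$\Gamma=\theta+\frac{\sigma}{\sqrt{m\min\{q,1-q-\beta\}}},\qquad \nu=\inf\frac1{qm\|h\|^2}\sum_{i\in B}\Big(\xi_i\langle a_i,h\rangle-\frac{\omega\rho^2}2\xi_i^2\Big).$$

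We also write $\kappa=\Gamma^2/\nu$ and $\bar\sigma=\max\{\Gamma,\min\{1,\sigma\}\}$. For a given $K$, none of these quantities depends on $\lambda$ or $\hat x$.

### 2.4 Notations

The quantile $Q(x)$ is the $qm$-th smallest entry of $|Ax-b|$. The operator $H_s$ keeps $s$ entries of largest magnitude and sets the rest to zero. We write $\mathbb E_k$ for expectation given the first $k$ sampled indices, and put $d=\min\{m,n\}$. Positive constants $c,C$ depend only on $q,\beta$ and may change between occurrences.

## 3 Quantile-RaSK method

### 3.1 The method

With $\omega=1$, the following is the algorithm of [19].

---
**Algorithm 1: Quantile-RaSK**

**Input:** $A,b,q,\lambda,\omega$. Set $x_0=x_0^*=0$. For $k=0,1,\dots$:

1. Compute $\xi^k=Ax_k-b$. Let $B_k$ index its $qm$ smallest magnitudes, breaking ties by index.
2. Draw $i_k$ uniformly from $B_k$.
3. Choose the inexact step $t_k=\omega\xi^k_{i_k}$, or the exact step $t_k\in\arg\min_t\{f^*(x_k^*-ta_{i_k})+tb_{i_k}\}$.
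4. Set $x^*_{k+1}=x_k^*-t_ka_{i_k}$ and $x_{k+1}=S_\lambda(x^*_{k+1})$.
---

Steps are inexact unless stated otherwise. We write $h_k=x_k-\hat x$ and $D_k=D(x_k^*)$, so that $D_0=f(\hat x)$. Let $\mathcal E_k$ be the event that $x_0,\dots,x_k$ are all $K$-sparse. The algorithm does not use $K$.

### 3.2 Corrupted linear systems

We first show that the quantile measures the error of a sparse vector. The upper bound is the argument of [15], restricted to sparse vectors.

**Lemma 3.1.** Suppose $\nu>0$. Every admissible triple satisfies
$$(\nu/\Gamma)\|h\|\le\max_{i\in B}|\xi_i|\le\Gamma\|h\|.$$
In particular, $\kappa\ge1$. Moreover, every $K$-sparse $x$ satisfies
$$(\nu/\Gamma)\|x-\hat x\|-\|r\|_\infty\le Q(x)\le\Gamma\|x-\hat x\|+\|r\|_\infty. \tag{3.1}$$

*Proof.* Put $Q=\max_B|\xi_i|$. At least $(1-q-\beta)m$ indices outside $B$ satisfy $|\langle a_i,h\rangle|\ge Q-\theta\|h\|$. Since $\|Ah\|\le\sigma\|h\|$, we obtain
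$$Q\le\theta\|h\|+\sigma\|h\|/\sqrt{(1-q-\beta)m}\le\Gamma\|h\|.$$
For the lower bound, Cauchy–Schwarz gives $\nu\|h\|^2\le Q\sigma\|h\|/\sqrt{qm}\le Q\Gamma\|h\|$.

For (3.1), apply these bounds to $\xi=A(x-\hat x)-b^c$; they are trivial if $x=\hat x$. Subtracting $r$ changes each order statistic of $|\xi|$ by at most $\|r\|_\infty$. ∎

**Theorem 3.1 (Corrupted case).** Let $r=0$ and $\nu>0$. Assume that either $K=n$, or
$$\omega\bar\sigma^2\le1\qquad\text{and}\qquad \sqrt K\ge12\kappa\big(9\sqrt{s_0}+\|\hat x\|/\lambda\big). \tag{3.2}$$
Put $\delta=0$ if $K=n$, and $\delta=\exp\big(-1/(81\kappa\omega\Gamma\bar\sigma)\big)$ otherwise. Then, for every corruption with $\|b^c\|_0\le\beta m$:

(a) The event $\mathcal E$ that all iterates are $K$-sparse has probability at least $1-\delta$.

(b) For every $k$,
$$\mathbb E[D_{k+1}\mathbf 1_{\mathcal E_{k+1}}]\le(1-\omega\nu\alpha_0)\,\mathbb E[D_k\mathbf 1_{\mathcal E_k}].$$

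Consequently $\mathbb E[\|x_k-\hat x\|^2\mathbf 1_{\mathcal E}]\le2(1-\omega\nu\alpha_0)^kf(\hat x)$, and $x_k\to\hat x$ almost surely on $\mathcal E$.

**Remark 3.1.** The case $K=n$, $\omega=1$, $\theta=0$ already strengthens Theorem 3.1(a) of [19]. Let $\sigma_{q-\beta}$ be the minimum of $\|A_Ix\|$ over unit vectors $x$ and sets $I$ of $(q-\beta)m$ rows. With least singular values defined in this way, $\sigma_{q-\beta}\ge\tilde\sigma_{q-\beta,\min}$.

For $\|h\|=1$, the uncorrupted rows contribute at least $\sigma_{q-\beta}^2/2$ to the sum defining $\nu$. The corrupted rows contribute at least $-Q\sqrt{\beta m}\,\sigma_{\max}-\beta mQ^2/2\ge-\gamma\sigma_{\max}^2/2$. Thus
$$\nu\ge\frac{\sigma_{q-\beta}^2-\gamma\sigma_{\max}^2}{2qm}.$$
So $\gamma<\sigma_{q-\beta}^2/\sigma_{\max}^2$ suffices. This removes the factor $2q/((q-\beta)\alpha_0)$ from (1.2). The rate $\nu\alpha_0$ also exceeds the rate $\frac1{qm}\big(\frac{q-\beta}{2q}\alpha_0\tilde\sigma^2_{q-\beta,\min}-\gamma\sigma_{\max}^2\big)$ of [19].

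**Remark 3.2.** For $m\le n$, the right side of (1.2) is zero under the convention above. Discarding zero singular values, as in [20], does not help for Gaussian rows. Test a square submatrix on a unit vector orthogonal to all its rows but one. This gives $\mathbb E\tilde\sigma^2_{q-\beta,\min}\le1/n$. Since $\sigma_{\max}\ge1$ and the left side of (1.2) is at least $4/\sqrt m$, the condition holds with probability at most $\sqrt m/(4n)$, even for one corrupted row.

The hypothesis of Remark 3.1 also removes the error horizon for exact steps.

**Theorem 3.2 (Exact step).** Let $r=0$, and suppose $\nu>0$ for $K=n$, $\omega=1$, $\theta=0$. For Algorithm 1 with exact steps, there is an almost surely finite stopping time $T_0$ after which no corrupted row is sampled, and
$$\mathbb E_{T_0}D_{T_0+k}\le(1-\nu\alpha_0)^kD_{T_0}\qquad(k\ge0).$$
In particular, $x_k\to\hat x$ almost surely.

### 3.3 Corrupted, noisy linear systems

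An underdetermined iteration may eventually fit the noise. We therefore follow it until it reaches a target accuracy $\varepsilon$.

**Theorem 3.3 (Corrupted, noisy case).** Let $\varepsilon\ge0$, $\|r\|_\infty\le\theta\varepsilon$ and $\nu>0$. Assume that $K=n$, or that (3.2) holds with $s_\varepsilon$ in place of $s_0$. Let $\delta$ be as in Theorem 3.1, and let $T=\inf\{k:\|h_k\|\le\varepsilon\}$. Then:

(a) With probability at least $1-\delta$, all $x_k$ with $k\le T$ are $K$-sparse.

(b) The variables $\tilde D_k=D_k\mathbf 1_{\mathcal E_k\cap\{T>k\}}$ satisfy $\mathbb E\tilde D_{k+1}\le(1-\omega\nu\alpha_\varepsilon)\mathbb E\tilde D_k$.

(c) If $\varepsilon>0$, then
$$\mathbb P(T>k)\le\delta+\frac{2f(\hat x)}{\varepsilon^2}(1-\omega\nu\alpha_\varepsilon)^k.$$

**Remark 3.3.** Although $T$ is not observable, one can stop at the first $k$ with $Q(x_k)\le2\Gamma\varepsilon$. On the event in (a), inequality (3.1) shows that this happens no later than $T$, and that the output has error at most $3\kappa\varepsilon$.

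### 3.4 The idea of the convergence proof

The condition $\nu>0$ gives descent only at sparse iterates, and the algorithm does not enforce any sparsity level. However, $x_k$ can have many nonzero entries only if $x_k^*$ has moved far from the origin. We measure this movement in the norm
$$\|z\|_M^2=z^TMz,\qquad M=(I+\sigma^{-2}A^TA)^{-1}.$$
In one step, the expected growth of a smoothed version of $\|x_k^*\|_M$ is $O(\omega\Gamma^2\|h_k\|)$. By Lemma 2.2, the expected decrease of $\Psi(D_k)$ is at least $\omega\nu\|h_k\|$. Hence
$$X_k=\sqrt{R^2+\|x_k^*\|_M^2}+2\kappa\Psi(D_k),\qquad R=\lambda\sqrt K/6, \tag{3.3}$$
has negative drift while it is small. An exponential supermartingale, in the manner of [6], then keeps it small for all time. The device of localizing a contraction to a good event also appears in [1, 4].

## 4 Gaussian measurements

In this section the rows of $A$ are independent and uniform on the unit sphere. Let $\Phi$ be the standard normal distribution function, and let $\zeta(t)=\Phi^{-1}((1+t)/2)$. Define
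$$\mu(q,\beta)=\min_{\substack{\beta_1,\beta_2\ge0\\ \beta_1+\beta_2\le\beta}}\left\{\int_0^{q-\beta_1-\beta_2}\zeta^2-\zeta(p)\Big(\int_{p-\beta_1}^p\zeta+\int_{1-\beta_2}^1\zeta\Big)\right\}, \tag{4.1}$$
where $p=q+\beta-\beta_1-2\beta_2$. Put $\omega_*=\max\{1,n/(9m)\}$, so that $n/(9d)\le\omega_*\le n/d$.

### 4.1 The number of measurements

**Lemma 4.1.** Suppose $\mu(q,\beta)>0$. There is $\eta=\eta(q,\beta)\in(0,1/2]$ with the following property. If
$$d\ge C\big(K\log(en/K)+\log m\big), \tag{4.2}$$
then with probability at least $1-Ce^{-cd}$, for $\theta=\eta/\sqrt n$ and all $0<\omega\le\omega_*$,
$$\nu\ge c/n,\qquad \Gamma\le C/\sqrt n,\qquad \bar\sigma\le\min\{1,3\sqrt{m/n}\}.$$

**Theorem 4.1.** Suppose $\mu(q,\beta)>0$ and (4.2) holds. With probability at least $1-Ce^{-cd}$, the matrix $A$ has the following property. For all data (1.1), all $0<\omega\le\omega_*$, and all $\lambda,\varepsilon$ with
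$$\varepsilon\ge C\sqrt n\,\|r\|_\infty,\qquad K\ge C\big(s_\varepsilon+\|\hat x\|^2/\lambda^2\big),$$
the conclusions of Theorem 3.3 hold with $\delta\le e^{-c\sqrt d}$ and contraction factor at most $1-c\omega\alpha_\varepsilon/n$. When $r=0$ and $\varepsilon=0$, so do the conclusions of Theorem 3.1.

*Proof.* Lemma 4.1 gives $\kappa\le C$, $\omega\bar\sigma^2\le1$ and $\omega\Gamma\bar\sigma\le C/\sqrt d$. Insert these bounds into Theorems 3.1 and 3.3. ∎

In particular, let $r=0$, $\lambda\ge\|\hat x\|/\sqrt s$ and $Cs_0\log(en/s_0)\le m\le n$, with $s_0\le n$. Then the unmodified method of [19] recovers $\hat x$ with high probability.

### 4.2 Restarting

Restarts remove the dependence on both $s_0$ and $\alpha_0$. Alternating stochastic mirror steps with sparsification is an idea from multistage stochastic approximation [9]. Here the quantile selects $\lambda$ and also rejects unsuccessful stages.

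---
**Algorithm 2: Restarted Quantile-RaSK**

**Input:** $A,b,q,s,N$. Set $\bar x_0=0$. For $l=0,1,\dots$, put $\bar x_{l+1}=\bar x_l$ if $Q(\bar x_l)=0$. Otherwise:

1. Run $N$ steps of Algorithm 1 on the data $b-A\bar x_l$, with $\lambda=\sqrt{n/s}\,Q(\bar x_l)$ and $\omega=\omega_*$. Call the iterates $y_0=0,y_1,\dots,y_N$.
2. Let $\bar x_{l+1}$ minimize $Q$ among the vectors $H_s(\bar x_l+y_k)$, $0\le k\le N$.
---

**Theorem 4.2.** Suppose $\mu(q,\beta)>0$, $d\ge C(s\log(en/s)+\log m)$ and $N\ge Cd$. With probability at least $1-Ce^{-cd}$, the matrix $A$ has the following property. For every $\hat x$ with at most $s$ nonzero entries, every $b^c$ with $\|b^c\|_0\le\beta m$, and every $r$,
$$\mathbb E\|\bar x_l-\hat x\|^2\le C\,2^{-l}\|\hat x\|^2+Cn\|r\|_\infty^2\qquad(l\ge0).$$

The expectation is over the row sampling, and no event is excluded from it. The algorithm needs neither $\|\hat x\|$ nor the noise level. The factor $n$ reflects the normalization, since $\langle a_i,h\rangle$ is typically of size $\|h\|/\sqrt n$.

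### 4.3 The range of the parameters $\beta,q$

**Proposition 4.1.**

(a) We have $\mu(0.89,0.1)>0$. If $\beta\ge1/8$, then $\mu(q,\beta)<0$ for all $q\in(\beta,1-\beta)$.

(b) Suppose $\mu(q,\beta)<0$ and $r=0$. Let $\hat x\ne0$ be independent of $A$, and let $m,n\to\infty$ with $\log m=o(n)$. With probability tending to one, there is a corruption with $\|b^c\|_0\le\beta m$ such that $\mathbb ED_1>D_0$ for all $\lambda,\omega>0$.

Thus the condition $\mu>0$ is sharp, apart from the boundary case, for a one-step contraction of the kind proved in [19] and in Theorem 3.1. Part (b) does not rule out eventual convergence when $\mu<0$.

## 5 Conclusion

Quantile-RaSK keeps its iterates sparse without being given a sparsity level. It therefore solves underdetermined systems with a constant fraction of adversarial corruptions. With restarts, its measurement count and rate do not depend on the magnitudes of the nonzero entries.

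Two questions remain open. We do not know whether $s_0$ can always be replaced by $s$ without restarts. Also, our exact-step result covers only overdetermined systems and gives no useful bound on $T_0$.

## Appendix

When a step $k$ is fixed, we write $h=h_k$, $\xi=\xi^k$, $u_i=\langle a_i,h\rangle$ and
$$\Lambda_i=\omega\xi_iu_i-\tfrac12\omega^2\rho^2\xi_i^2.$$

### Proof of Theorem 3.3

*Step 1: descent at sparse iterates.* Suppose $x_k$ is $K$-sparse and $k<T$. Then $h$ is $2K$-sparse and $\|r\|_\infty\le\theta\|h\|$, so $(h,\xi,B_k)$ is admissible. The definition of $\nu$ and Lemma 3.1 give
$$\mathbb E_k\Lambda_{i_k}\ge\omega\nu\|h\|^2,\qquad |\xi_i|\le\Gamma\|h\|\quad(i\in B_k). \tag{A.1}$$
If $x_{k+1}$ is also $K$-sparse, Lemma 2.1 gives
$$D_{k+1}\le D_k-\Lambda_{i_k}. \tag{A.2}$$
The right side is nonnegative whether or not $x_{k+1}$ is sparse, because
$$\Lambda_i\le\frac{u_i^2}{2\rho^2}\le\tfrac12\|h\|^2\le D_k.$$
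So $\tilde D_{k+1}\le D_k-\Lambda_{i_k}$ on $\mathcal E_k\cap\{T>k\}$, and $\tilde D_{k+1}=0$ off this event. Now (A.1) and $\|h\|^2\ge\alpha_\varepsilon D_k$ prove (b). The same bound on $\Lambda_i$ shows that $\omega\nu\le1/2$, so the contraction factor is positive.

Part (a) is trivial for $K=n$. In Steps 2–4 we assume (3.2), with $s_\varepsilon$ in place of $s_0$.

*Step 2: the norm $\|\cdot\|_M$.* We have $M\preceq I$. The eigenvalues of $AMA^T$ have the form $t/(1+t/\sigma^2)$ with $t\ge0$, so $AMA^T\preceq\sigma^2I$. Hence
$$\|a_i\|_M\le\min\{1,\sigma\}\le\bar\sigma,\qquad \|AMz\|\le\sigma\|z\|_M. \tag{A.3}$$
For every $K$-sparse unit vector $y$,
$$\langle z,y\rangle\le\|z\|_M\sqrt{y^TM^{-1}y}\le\sqrt2\,\|z\|_M.$$
If $z$ has $K$ entries exceeding $\lambda$ in magnitude, it follows that $\sqrt2\|z\|_M>\lambda\sqrt K=6R$. Since $4\sqrt2<6$,
$$\|z\|_M\le4R\quad\Longrightarrow\quad S_\lambda(z)\text{ is }K\text{-sparse}. \tag{A.4}$$

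*Step 3: drift of the potential.* Write (3.3) as $X_k=V_k+2\kappa\Psi(D_k)$, where $V_k=(R^2+\|x_k^*\|_M^2)^{1/2}\ge R$. Lemma 2.2 and (3.2) give $X_0\le2R$.

Let $\tau=\inf\{k:X_k>3R\}$. Fix $k<\min\{\tau,T\}$ and put $v=\Psi'(D_k)\|h\|^2$. Then $\|x_k^*\|_M\le3R$ and $\kappa\Psi(D_k)\le R$. By Lemma 2.2 and $\kappa\ge1$,
$$\|h\|\le R,\qquad \|h\|\le v\le2R/\kappa. \tag{A.5}$$
By (A.4), $x_k$ is $K$-sparse. So (A.1) applies and $|t_k|\le\omega\Gamma\|h\|$. Since $\omega\Gamma\bar\sigma\le\omega\bar\sigma^2\le1$, every possible next iterate satisfies
$$\|x_{k+1}^*\|_M\le3R+\omega\Gamma\bar\sigma R\le4R.$$
Thus $x_{k+1}$ is $K$-sparse, and (A.2) holds for every choice of $i=i_k\in B_k$.

Put $\pi=AMx_k^*/V_k$. By (A.3), $|\pi_i|\le\bar\sigma$ and $\|\pi\|\le\sigma$. The vector $u/\|h\|$ satisfies the same two bounds. In particular, both vectors have root mean square at most $\sigma/\sqrt{qm}\le\Gamma$ over $B_k$.

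Concavity of the square root, (A.5) and $\omega\bar\sigma^2\le1$ give
$$V_{k+1}-V_k\le\frac{V_{k+1}^2-V_k^2}{2V_k}=-t_k\pi_i+\frac{t_k^2\|a_i\|_M^2}{2V_k}\le\omega\Gamma v\Big(|\pi_i|+\frac\Gamma2\Big).$$
Concavity of $\Psi$ and (A.2) give $\Psi(D_{k+1})-\Psi(D_k)\le-v\Lambda_i/\|h\|^2$. Therefore $X_{k+1}-X_k\le Y$, where
$$Y=\omega\Gamma v\Big(|\pi_i|+\frac\Gamma2\Big)-\frac{2\kappa v\Lambda_i}{\|h\|^2}.$$
Using (A.1) and $\kappa\nu=\Gamma^2$, we obtain
$$\mathbb E_kY\le\tfrac32\omega\Gamma^2v-2\omega\Gamma^2v=-\tfrac12\omega\Gamma^2v. \tag{A.6}$$

*Step 4: the potential stays small.* Since $\omega\rho^2\le1$, we have $|\Lambda_i|/\|h\|^2\le\omega\Gamma(|u_i|/\|h\|+\Gamma/2)$. Consequently
$$|Y|\le\kappa\omega\Gamma v\Big(|\pi_i|+\frac{2|u_i|}{\|h\|}+\frac32\Gamma\Big).$$
The bracket is at most $\frac92\bar\sigma$, and its root mean square over $B_k$ is at most $\frac92\Gamma$. Put $L=81\kappa\omega\Gamma\bar\sigma R$. From $\kappa v\le2R$ and $\Gamma\le\bar\sigma$,
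$$|Y|\le L,\qquad \mathbb E_kY^2\le\tfrac{81}4\kappa^2\omega^2\Gamma^4v^2\le L\cdot\tfrac12\omega\Gamma^2v.$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, these bounds and (A.6) imply $\mathbb E_ke^{Y/L}\le1$.

Thus $\exp(X_{\min\{k,\tau,T\}}/L)$ is a nonnegative supermartingale. Its maximal inequality gives
$$\mathbb P(\tau<\infty,\ \tau\le T)\le e^{(2R-3R)/L}=\delta.$$
Outside this event, $X_k\le3R$ for all $k\le T$. Now (A.4) proves (a).

*Step 5: the hitting time.* On $\{T>k\}$ we have $D_k>\varepsilon^2/2$. By (a) and Markov's inequality, $\mathbb P(T>k)\le\delta+2\varepsilon^{-2}\mathbb E\tilde D_k$. Iterating (b) proves (c). ∎

### Proof of Theorem 3.1

Apply Theorem 3.3 with $\varepsilon=0$. If $x_k=\hat x$, then $D_k=0$ by (2.1). All accepted residuals then vanish, so the iteration stays fixed. The restrictions involving $T$ can therefore be dropped.

The mean square bound follows from (2.1). It is summable in $k$, which gives almost sure convergence on $\mathcal E$. ∎

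### Proof of Theorem 3.2

Here $\rho=\omega=1$. Let $i=i_k$. Up to a constant, the exact step minimizes $D(x_k^*-ta_i)+tb_i^c$. Comparing with $t=\xi_i$ and using Lemma 2.1 gives
$$D_{k+1}\le D_k-\Lambda_i+|t_k-\xi_i|\,|b_i^c|.$$
Optimality of $t_k$ means $\langle a_i,x_{k+1}\rangle=b_i$. Hence $\xi_i=\langle a_i,x_k-x_{k+1}\rangle$, while $t_k=\langle a_i,x_k^*-x_{k+1}^*\rangle$. Since $\|z-S_\lambda(z)\|_\infty\le\lambda$, we get $|t_k-\xi_i|\le2\lambda\sqrt n$.

More than $qm$ rows are uncorrupted, and each has residual at most $\|h\|$. So $|\xi_i|\le\|h\|$ on $B_k$. As $b_i^c=u_i-\xi_i$, every $i\in B_k$ satisfies
$$D_{k+1}\le D_k-\Lambda_i+2\lambda\sqrt n\,|b_i^c|,\qquad |b_i^c|\le2\|h\|. \tag{A.7}$$

First, (A.7) gives $\mathbb E_kD_{k+1}\le D_k-\nu\|h\|^2+4\lambda\sqrt n\|h\|$. Since $\|h\|^2\ge\alpha_0D_k$, there is a deterministic $\bar D$ such that $\mathbb E_kD_{k+1}\le D_k-1$ whenever $D_k>\bar D$. By optional stopping, the set $\{D\le\bar D\}$ is visited infinitely often almost surely.

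Second, suppose $h\ne0$. Change the signs of the corrupted $\xi_i$ so that $\xi_iu_i\le0$. The triple remains admissible, and its corrupted terms in the definition of $\nu$ are nonpositive. So some uncorrupted $i\in B_k$ has
$$\Lambda_i=u_i^2/2\ge\nu\|h\|^2\ge\nu\alpha_0D_k.$$
This row is drawn with probability $1/(qm)$, and then $D_{k+1}\le(1-\nu\alpha_0)D_k$.

Finally, let $b_{\min}$ be the least nonzero magnitude in $b^c$, with $b_{\min}=\infty$ if $b^c=0$. Put $T_0=\inf\{k:D_k<b_{\min}^2/8\}$. By the second step, there is a fixed $N_0$ such that, from every state with $D\le\bar D$, this level is reached within $N_0$ steps with probability at least $(qm)^{-N_0}$. The first step and the strong Markov property give $T_0<\infty$ almost surely.

Below this level $2\|h\|<b_{\min}$, so by (A.7) no corrupted row is accepted. Then $D_k$ is nonincreasing, and $\mathbb E_kD_{k+1}\le(1-\nu\alpha_0)D_k$. ∎

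### Proof of Lemma 4.1

We use four standard facts [17]:

- A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-ct^2}$.
- The same tail bound holds for $\|g\|-\sqrt n$, where $g\in\mathbb R^n$ is standard Gaussian.
- An $m\times k$ standard Gaussian matrix has expected norm at most $\sqrt m+\sqrt k$.
- The unit sphere of $\mathbb R^k$ has an $\eta$-net of size at most $(3/\eta)^k$.

*Step 1: uniform control of order statistics.* For $y\in\mathbb R^m$ and $t\in(0,1)$, let $y^\uparrow(t)$ be the $\lceil tm\rceil$-th smallest entry of $|y|$. Sorting does not increase Euclidean distances, so $y\mapsto y^\uparrow$ is $m^{-1/2}$-Lipschitz into $L^2(0,1)$.

For standard Gaussian $g\in\mathbb R^m$, the Glivenko–Cantelli theorem gives $g^\uparrow\to\zeta$ pointwise almost surely as $m\to\infty$. By Fatou's lemma,
$$\mathbb E\|g^\uparrow-\zeta\|_{L^2}^2=2-2\,\mathbb E\int_0^1g^\uparrow\zeta\longrightarrow0. \tag{A.8}$$

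Write $a_i=g_i/\|g_i\|$, where the $g_i$ are the rows of a standard Gaussian matrix $G$. Fix a small $\eta\le1/2$. There are at most $\exp(2K\log(en/K))$ sets $J$ of size $2K$. Choose an $\eta$-net of the unit sphere of each $\mathbb R^J$.

Take the constant in (4.2) large enough in terms of $\eta$. The facts above, (A.8) and a union bound show that, with probability at least $1-Ce^{-cd}$,
$$\Big|\frac{\sqrt n}{\|g_i\|}-1\Big|\le\eta,\qquad \|G_J\|\le2\sqrt m,\qquad \|(g_i)_J\|^2\le\eta d,\qquad \|(Gh)^\uparrow-\zeta\|_{L^2}\le\eta$$
for all $i$, all $J$ and all net points $h$.

Passing from the net to the sphere adds at most $2\eta$ to the last bound, and so does normalizing the rows. Thus every $2K$-sparse unit vector $h$ satisfies
$$\|(\sqrt nAh)^\uparrow-\zeta\|_{L^2}\le5\eta. \tag{A.9}$$
We also obtain $\sigma\le3\sqrt{m/n}$ and $\omega\rho^2\le3\eta$. Hence $\Gamma\le C_0/\sqrt n$, where $C_0$ denotes constants depending on $q,\beta$ but not on $\eta$. Since $d$ is large, $\Gamma\le\min\{1,3\sqrt{m/n}\}$. This gives the bound on $\bar\sigma$.

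*Step 2: the worst corruption.* Take an admissible triple with $\|h\|=1$. Rescale by putting $U=\sqrt nAh$ and $\Xi=\sqrt n\xi$. Order the rows so that $|U_1|\le\dots\le|U_m|$. Call row $i$ bad if $|\Xi_i-U_i|>\eta$, and good otherwise. At most $\beta m$ rows are bad.

Let $P$ be the first good row outside $B$, which exists because $q+\beta<1$. Let $\beta_1m$ and $\beta_2m$ count the bad rows of $B$ before and after $P$, respectively.

Every good row before $P$ lies in $B$, so there are at most $(q-\beta_1-\beta_2)m$ of them. At most $(\beta-\beta_2)m$ bad rows precede $P$. Thus $P\le pm+1$, with $p$ as in (4.1), and
$$\max_{i\in B}|\Xi_i|\le|\Xi_P|\le|U_{pm+1}|+\eta.$$
The $(q-\beta_1-\beta_2)m$ good rows of $B$ satisfy $\Xi_iU_i\ge U_i^2-\eta|U_i|$. The first $\beta_1m$ bad rows of $B$ have indices at most $pm$. Therefore
$$\frac1m\sum_{i\in B}\Xi_iU_i\ge\int_0^{q-\beta_1-\beta_2}(U^\uparrow)^2-\eta\int_0^1U^\uparrow-\big(|U_{pm+1}|+\eta\big)\Big(\int_{p-\beta_1}^pU^\uparrow+\int_{1-\beta_2}^1U^\uparrow\Big).$$

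By (A.9), replacing $U^\uparrow$ by $\zeta$ changes each integral by at most $C_0\eta$. Assume $\eta\le(1-q-\beta)/2$. On $(p,p+\eta)$ we have $U^\uparrow\ge|U_{pm+1}|$ and $\zeta\le\zeta(p+\eta)$. So (A.9) also gives
$$|U_{pm+1}|\le\zeta(p+\eta)+5\sqrt\eta\le\zeta(p)+C_0\sqrt\eta,$$
where we used that $\zeta$ is Lipschitz on $[0,(1+q+\beta)/2]$.

Hence $\frac1m\sum_B\Xi_iU_i\ge\mu-C_0\sqrt\eta$. The quadratic term in the definition of $\nu$ costs at most $\omega\rho^2\Gamma^2/2\le C_0\eta/n$, by the upper bound in Lemma 3.1, whose proof does not use $\nu>0$. We conclude that
$$n\nu\ge(\mu-C_0\sqrt\eta)/q.$$
Choosing $\eta$ with $C_0\sqrt\eta\le\mu/2$ completes the proof. ∎

### Proof of Theorem 4.2

Work on the event of Lemma 4.1 with $K=\lceil C's\rceil$, where $C'$ is chosen below. Put $e_r=\sqrt n\|r\|_\infty$. By (3.1), there are $c_1>0$ and $C_1\ge1$, independent of $C'$, such that
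$$c_1\|x-\hat x\|-e_r\le\sqrt n\,Q(x)\le C_1\|x-\hat x\|+e_r \tag{A.10}$$
for all $s$-sparse $x$.

Let $\Delta_l=\sqrt nQ(\bar x_l)$ and $\Delta_*=8C_1e_r/\eta$. The candidate with $k=0$ is $\bar x_l$ itself, so $\Delta_l$ is nonincreasing.

Condition on the first $l$ stages, and suppose $\Delta_l>\Delta_*$. Set $\varepsilon=\Delta_l/(8C_1)$. Then $\|r\|_\infty\le\theta\varepsilon$ and $e_r\le\Delta_l/8$.

The next stage is an instance of (1.1) with target $\hat y=\hat x-\bar x_l$ and $\lambda=8C_1\varepsilon/\sqrt s$. This target is $2s$-sparse, and (A.10) gives $0<\|\hat y\|\le C\varepsilon$. Its constants therefore satisfy, by Definition 2.1 and (2.2),
$$s_\varepsilon\le Cs,\qquad \|\hat y\|^2/\lambda^2\le Cs,\qquad \alpha_\varepsilon\ge c,\qquad f(\hat y)\le C\varepsilon^2.$$
None of these constants depends on $C'$. We fix $C'$ large enough for Theorem 4.1 to apply. Condition (4.2) then follows from the hypothesis on $d$.

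Since $\omega_*\ge n/(9d)$, the hitting time of this stage satisfies
$$\mathbb P(T>N)\le e^{-c\sqrt d}+Ce^{-cN/d}\le\tfrac14.$$

Suppose $T\le N$. Then $\|\bar x_l+y_T-\hat x\|\le\varepsilon$. Because $H_s$ gives a best $s$-sparse approximation, $\|H_s(\bar x_l+y_T)-\hat x\|\le2\varepsilon$. By (A.10),
$$\Delta_{l+1}\le2C_1\varepsilon+e_r\le\Delta_l/2.$$

Thus $Z_l=\Delta_l^2\mathbf 1_{\{\Delta_l>\Delta_*\}}$ satisfies $\mathbb EZ_{l+1}\le(\frac14+\frac14)\mathbb EZ_l$. It follows that $\mathbb E\Delta_l^2\le2^{-l}\Delta_0^2+\Delta_*^2$. Finally, (A.10) gives $\Delta_0\le C_1\|\hat x\|+e_r$ and $\|\bar x_l-\hat x\|\le(\Delta_l+e_r)/c_1$. ∎

### Proof of Proposition 4.1

(a) Let $\varphi$ be the standard normal density. Then
$$\int_0^t\zeta^2=t-2\zeta(t)\varphi(\zeta(t)),\qquad \int_{1-t}^1\zeta=2\varphi(\zeta(1-t)).$$
Take $(q,\beta)=(0.89,0.1)$ and put $\beta'=\beta_1+\beta_2$, so that $p=0.99-\beta'-\beta_2$. Let $I$ be the sum of the two integrals of $\zeta$ in (4.1). Their domains are disjoint, so $I\le\int_{1-\beta'}^1\zeta$. Normal tables give the following bounds.

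| Case | $\int_0^{q-\beta'}\zeta^2\ge$ | $\zeta(p)\le$ | $I\le$ | $\zeta(p)I\le$ |
|---|---|---|---|---|
| $\beta'\le0.06$ | 0.402 | 2.576 | 0.137 | 0.353 |
| $0.06\le\beta'\le0.09$ | 0.350 | 1.812 | 0.190 | 0.345 |
| $\beta'\ge0.09,\ \beta_2\ge0.02$ | 0.334 | 1.555 | 0.207 | 0.322 |
| $\beta'\ge0.09,\ \beta_2\le0.02$ | 0.334 | 1.645 | 0.186 | 0.306 |

In the last row we used instead $I\le(0.1-\beta_2)\zeta(0.9)+\int_{1-\beta_2}^1\zeta$, which is largest at $\beta_2=0.02$. Hence $\mu(0.89,0.1)\ge0.005$.

For $\beta\ge1/8$, choose $\beta_1=0$ and $\beta_2=\beta$. Then $p=q-\beta<3/4$. The ratio $\zeta(p)^{-1}\int_0^p\zeta^2$ is the average of $2t^2\varphi(t)$ over $[0,\zeta(p)]$. This function increases on $[0,\sqrt2]$, so the ratio is at most its value at $p=3/4$, which is below $0.241$. On the other hand, $\int_{1-\beta}^1\zeta\ge\int_{7/8}^1\zeta>0.245$. Hence $\mu<0$.

(b) Take a minimizer $(\beta_1,\beta_2)$ in (4.1), and round both entries down to multiples of $1/m$. Let $u=Ah_0=-A\hat x$. Order the rows so that $|u_1|<\dots<|u_m|$, which is possible almost surely. Choose the corruption to produce the following initial residuals:

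- For $(q-\beta_1-\beta_2)m<i\le(p-\beta_1)m$, make $|\xi_i|>|u_m|$.
- For $(p-\beta_1)m<i\le pm$ and for $i>(1-\beta_2)m$, make $\xi_i=-|u_{pm}|\operatorname{sign}(u_i)$.

This changes at most $\beta m$ rows. The set $B_0$ consists of the first $(q-\beta_1-\beta_2)m$ rows together with the second group.

Let $U=\sqrt n\,u/\|\hat x\|$. By (A.8) and concentration of the row norms, $U^\uparrow\to\zeta$ in $L^2$, in probability. Since $U^\uparrow$ is monotone and $q-\beta\le p\le q+\beta$, also $|U_{pm}|-\zeta(p)\to0$ in probability. Therefore
$$\frac n{m\|\hat x\|^2}\sum_{i\in B_0}\xi_iu_i\longrightarrow\mu(q,\beta)<0$$
in probability. Whenever this sum is negative, the lower bound in Lemma 2.1 gives
$$\mathbb ED_1\ge D_0-\frac\omega{qm}\sum_{i\in B_0}\xi_iu_i>D_0.\qquad∎$$
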